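# Basis Pursuit Is Asymptotically Inadmissible under Gaussian Measurements: How Far the $\ell_2$-LASSO Can Be Improved without Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider estimating $x_0\in\mathbb R^n$ from $y=Ax_0+z\in\mathbb R^m$, where $A$ and $z$ are i.i.d. Gaussian and $m/n\to\delta\in(0,1)$. For small penalties, the $\ell_2$-LASSO has the same limiting error as basis pursuit, which needs no knowledge of the signal or the noise. We show that this error can be lowered at no cost. We construct a norm, depending only on the dimensions, whose minimizer subject to $Ax=y$ has limiting error at most that of basis pursuit for *every* limiting signal distribution and *every* noise level, including zero. The inequality is strict for all noisy sparse signals below the Donoho–Tanner threshold. The $\ell_2$-LASSO with an explicit penalty $\lambda_*(\delta)$ has the same properties, and no larger penalty does. We then prove a matching lower bound. Among symmetric convex regularizers, minimized only at zero, that keep the noiseless recovery region of basis pursuit, none has smaller low-noise error than this $\ell_2$-LASSO at any linear sparsity in that region, for almost all amplitudes.

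## 1. Introduction

### 1.1 Motivation

For a convex function $f$ and $\lambda>0$, let
$$\hat x\in\arg\min_x\ \sqrt m\,\|y-Ax\|_2+\lambda f(x).\tag{1}$$
For $\lambda=0$, we read (1) as minimizing $f(x)$ subject to $Ax=y$. With $f=\|\cdot\|_1$, these programs are the $\ell_2$-LASSO and basis pursuit (BP).

Thrampoulidis, Panahi, Guo and Hassibi [1] computed the normalized squared error $\mathrm{NSE}=\|\hat x-x_0\|_2^2/(m\sigma^2)$ of the $\ell_2$-LASSO at noise variance $\sigma^2$. Let $Z$ be standard normal, with density $\varphi$ and tail $Q$, and put
$$d(\varepsilon,\theta)=\varepsilon(1+\theta^2)+(1-\varepsilon)\,\mathbb E(|Z|-\theta)_+^2 .$$
For a signal with $\varepsilon n$ nonzero entries, their low-noise formula, valid when the denominator is positive, is
$$\mathrm{NSE}\to\frac{d(\varepsilon,\hat\lambda)}{\delta-d(\varepsilon,\hat\lambda)},\qquad \hat\lambda=\max\{\lambda,\lambda_{\rm crit}\},\qquad \lambda_{\rm crit}=Q^{-1}\Big(\frac{\delta-\varepsilon}{2(1-\varepsilon)}\Big).\tag{2}$$

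The flat part $\lambda\le\lambda_{\rm crit}$ of this curve is the error of BP. A user who knows $\varepsilon$ can do better by tuning $\lambda$, but then loses some denser signals that BP recovers. We ask whether the flat part can be improved without losing anything, and by how much.

### 1.2 Contribution

Let $\lambda_*=\lambda_*(\delta)$ be the positive root of
$$2(1-\delta)\varphi(\lambda)=\delta\lambda\,(1-2Q(\lambda)),\tag{3}$$
and define the norm
$$N(x)=\min_{a\in\mathbb R^n}\ \lambda_*\|a\|_1+\sqrt{n-m}\,\|x-a\|_2 .\tag{4}$$
For Gaussian $A$ and $z$, in the limit $m/n\to\delta\in(0,1)$, we prove the following.

- **BP is inadmissible, even among minimum-norm interpolators.** Minimizing $N$ subject to $Ax=y$ is at least as accurate as BP for every limiting signal distribution, sparse or not, and every $\sigma\ge0$. It is strictly more accurate for every noisy sparse signal below the Donoho–Tanner threshold (Theorem 3.1).
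- **Every penalty below $\lambda_*$ is inadmissible.** For every signal distribution and noise level, the error of the $\ell_2$-LASSO is nonincreasing on $[0,\lambda_*]$. Each $\lambda>\lambda_*$ is worse than BP on some signal (Theorem 3.1).
- **The improvement has an exact limit.** Both new estimators keep the noiseless recovery region of BP (Theorem 3.2). Take any program (1) that keeps this region, with $f$ invariant under signed permutations and minimized only at $0$. At every linear sparsity in the region, and for almost all amplitudes, its low-noise NSE is at least (2) with $\hat\lambda=\lambda_*$. The $\ell_2$-LASSO attains this bound at all these sparsities at once (Theorem 3.3).

The gain from $N$ is numerically small in the example of Section 4. The gain from using $\lambda_*$ is an unbounded factor as $\delta\to1$.

### 1.3 Relevant Literature

The noiseless threshold of BP is due to Donoho and Tanner [2]. Exact error formulas for the LASSO and its variants appear in [1, 3, 4, 5, 6], and for noisy BP in [7]. Our Lemma 2.1 is a result of this known type, based on Gordon's inequality and its convex converse [4, 8, 9]. We prove it because we need it for $\sigma=0$, for $\lambda=0$ and for non-separable $f$.

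The constant $\lambda_*$ is the threshold that Donoho, Maleki and Montanari [10] chose to optimize the phase transition of message passing. The norm (4) is the classical $K$-functional of the pair $(\ell_1,\ell_2)$, which is also Huber's loss with a jointly estimated scale [11]. The ratio $B/P^2$ below is Huber's asymptotic variance, whose role in high dimensions is studied in [12]. To our knowledge, the domination theorems and the lower bound are new.

The closest earlier improvements on BP depend on the instance or the regime. Kur, Rugina, Dominé and Mondelli [13, Prop. 7] show that, for a given signal law and $\sigma>0$, exact interpolation is locally worse than a little $\ell_1$ regularization. Varma and Hassibi [14] find the best separable convex interpolator for a known signal law and noise level, under a log-concavity condition. When $n\gg m$, the NSE of BP is of order $1/\log(n/m)$ [15], and other norms do better on very sparse signals [16, 17]. In contrast, we compare one fixed estimator with BP on all instances.

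Lower bounds for convex penalties are given in [14, 18, 19]. They treat one signal law at a time, so they do not measure the cost of using one regularizer at all sparsities. For sublinear sparsity, SLOPE adapts at no first-order cost [20]. Theorem 3.3 gives the exact cost at linear sparsity when the whole recovery region must be kept.

## 2. Analysis

### 2.1 Problem Setup

The entries of $A$ are i.i.d. $\mathcal N(0,1/m)$, and $z=\sigma v$ with $v\sim\mathcal N(0,I_m)$ independent of $A$. The signal $x_0$ is deterministic. Independent random signals, such as those of [1], are covered by conditioning. Throughout, $n\to\infty$ and $m/n\to\delta\in(0,1)$.

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_K$ for projection onto $K$, and "w.h.p." for "with probability tending to one". The map $\mathrm{clip}_\theta$ projects each coordinate onto $[-\theta,\theta]$. The vectors $g$ and $h$ are independent and standard normal. A claim about $\hat x$ means that minimizers exist and that all of them satisfy the claim.

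### 2.2 Preliminaries

For $\theta>0$, let
$$P_0(\theta)=\mathbb P(|Z|<\theta),\qquad \kappa(\theta)=\mathbb E\big[Z^2/\theta^2\ \big|\ |Z|<\theta\big],\qquad \omega(\theta)=\frac{\theta P_0'(\theta)}{P_0(\theta)}=1-\theta^2\kappa(\theta).$$
The function $\omega$ decreases strictly from $1$ to $0$. The function $\kappa$ decreases strictly from $1/3$, since it is the second moment of the density proportional to $e^{-\theta^2u^2/2}$ on $[0,1]$.

Equation (3) reads $\omega(\lambda)=\delta\lambda^2/(1-\delta)$, so it has exactly one positive root. With $q_*=(1-\delta)/\lambda_*^2$, it gives
$$\omega(\lambda_*)=\frac{\delta}{q_*}=\frac1{q_*}-\lambda_*^2,\qquad q_*=\delta+(1-\delta)\kappa(\lambda_*)\in(\delta,1).\tag{5}$$

Define $\varepsilon_*$ by $(1-\varepsilon_*)P_0(\lambda_*)=1-\delta$. Gaussian integration by parts gives
$$d=1-2(1-\varepsilon)P_0+\theta^2\big[1-(1-\varepsilon)P_0(1-\kappa)\big],\qquad \partial_\theta d=2\theta\big[1-(1-\varepsilon)P_0\big]-2(1-\varepsilon)P_0'.$$
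Hence $d(\varepsilon_*,\lambda_*)=\delta$ and $\partial_\theta d(\varepsilon_*,\lambda_*)=0$. From the original expression for $d$, it follows that:

- $0<\varepsilon_*<\delta$, and $d(\varepsilon_*,\cdot)$ is strongly convex with minimum $\delta$ at $\lambda_*$. Thus $\varepsilon_*$ is the Donoho–Tanner threshold.
- For $0\le\varepsilon<\varepsilon_*$, the function $d(\varepsilon,\cdot)$ decreases strictly on $[0,\lambda_*]$, and $d(\varepsilon,\lambda_*)<\delta$.

### 2.3 Passing to Gordon's Optimization

We use the Gaussian min-max theorem [9, Thm. 3]. Let $G$ be a standard Gaussian matrix, $\mathcal W,\mathcal U$ compact sets and $\xi$ a continuous function. Set
$$\Phi=\min_{w\in\mathcal W}\max_{u\in\mathcal U}\ u^TGw+\xi(w,u),\qquad \phi=\min_{w\in\mathcal W}\max_{u\in\mathcal U}\ \|w\|g^Tu-\|u\|h^Tw+\xi(w,u).$$
Then, for every $c$,
$$\mathbb P(\Phi\le c)\le2\,\mathbb P(\phi\le c).\tag{6}$$
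If the sets are convex and $\xi$ is convex-concave, then also
$$\mathbb P(\Phi>c)\le2\,\mathbb P(\phi>c).\tag{7}$$
This placement of strict inequalities follows from the published one by taking limits in $c$.

In the next lemma, $f,\lambda,\sigma,t,\mu$ may all depend on $n$.

**Lemma 2.1.** *Let $t,\mu>0$ and $\mu\ge\lambda$, and let $\mu f$ be convex and $O(\sqrt n)$-Lipschitz. Define*
$$F(w)=\frac{\mu f(x_0+tw)}{tm},\qquad p=\arg\min_w\frac{\|h-w\|^2}{2m}+F(w),$$
$$\Delta(w)=F(w)-F(p)-\frac{(h-p)^T(w-p)}m\ \ge 0.$$
*Suppose that $\|p\|^2/m\to1-\varsigma^2$ and $h^Tp/m\to V\le1$ in probability, where $\varsigma\in[0,1]$. Suppose also that $V=1$ or $\mu=\lambda$.*

*(a) Let $\sigma/t\to\varsigma$. If $\varsigma=0$, assume that for each fixed $a\in(0,2)\setminus\{1\}$, $\Delta(ap)$ exceeds a positive constant w.h.p. Then $\sigma^2+\|\hat x-x_0\|^2/m=t^2(1+o_P(1))$.*

*(b) If $\sigma=0$ and $\varsigma>0$, then $\|\hat x-x_0\|^2\le9mt^2$ w.h.p.*

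*Proof.* (a) Substitute $x=x_0+tw$, and let $\varrho(w)=\|y-Ax\|/(t\sqrt m)$. Program (1) minimizes
$$\Psi=(\mu/\lambda)\varrho+F\ \ge\ \varrho+F,$$
where for $\lambda=0$ the first term is the constraint $\varrho=0$. Put
$$T(w)=\sqrt{\varsigma^2+\|w\|^2/m},\qquad \ell(w)=T(w)-h^Tw/m .$$
We have
$$m\varrho(w)=\max_{\|u\|\le1}u^T[\sqrt mA,\,-v]\binom{w}{\sqrt m\,\sigma/t}.$$
So Gordon's optimization replaces $\varrho$ by $(\ell+o_P(1))_+$, uniformly on $\{T\le4\}$.

The vector $p$ is a 1-Lipschitz function of $h$, so $F(p)=\mathbb EF(p)+o_P(1)$. Also $T(p)\to1$. Thus $(\ell+F)(p)=c_n+o_P(1)$, where $c_n=1-V+\mathbb EF(p)$.

*Points with $T$ away from one are costly.* Let $T(w)=a$. Expanding the squared distance between $(\varsigma,w/\sqrt m)$ and $a(\varsigma,p/\sqrt m)$ gives
$$(\ell+F)(w)-(\ell+F)(p)=\frac{(a-1)^2\varsigma^2+\|w-ap\|^2/m}{2a}+\Delta(w)+o_P(1),\tag{8}$$
uniformly for $0<a\le4$.

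Fix $\eta\in(0,1)$ and take $a=1\pm\eta$. The right side of (8) is then at least some constant $3\zeta>0$ w.h.p. For $\varsigma>0$ this is immediate. For $\varsigma=0$, it follows from the assumption on $\Delta(ap)$, because $\Delta$ is nonnegative and $O(m^{-1/2})$-Lipschitz.

By convexity along segments from $p$, the same gap holds whenever $|T-1|\ge\eta$. By (6), w.h.p.
$$\Psi\ge c_n+\zeta\quad\text{on }\{T\le4,\ |T-1|\ge\eta\}.$$

*Some point is cheap.* Since $T\le(1+T^2)/2$,
$$\ell(w)\le\frac{1+\varsigma^2}2+\frac{\|h-w\|^2-\|h\|^2}{2m}.$$
At $w=p$, the right side tends to $1-V$. Moreover, $\|h-p\|^2/m$ is bounded away from zero w.h.p., because $h^T(h-p)/m\to1/\delta-V>0$. So for small fixed $s>0$, the point $w=p+s(h-p)$ satisfies, w.h.p.,
$$\ell(w)\le1-V-cs,\qquad F(w)\le\mathbb EF(p)+Cs,\qquad T(w)\le2,$$
with constants $c,C>0$ independent of $s$.

Apply (7) to the convex set $\{T\le2,\ F\le\mathbb EF(p)+Cs\}$. W.h.p. it contains a point with $\varrho\le1-V$. Since $V=1$ or $\mu=\lambda$, that point has $\Psi\le c_n+Cs$.

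Choose $Cs<\zeta$. All minimizers of $\Psi$ over $\{T\le4\}$ then have $|T-1|<\eta$. By convexity, they are exactly the global minimizers.

(b) Keep $T$ and $\ell$ as defined above. Gordon's optimization now involves $\ell^\circ(w)=\|w\|/\sqrt m-h^Tw/m$, and $\ell-\varsigma^2/T\le\ell^\circ\le\ell$. The cheap point exists as before. On $\{3\le T\le4\}$, identity (8) leaves a gap of at least
$$\frac{\varsigma^2}{T}\Big(\frac{(T-1)^2}2-1\Big)\ge\frac{\varsigma^2}4,$$
up to $o_P(1)$. The same argument shows that all minimizers have $T<3$. ∎

### 2.4 Scalarization

Let $U\in[0,\infty]$ be independent of $Z$, with $\mathbb P(U=\infty)<\delta$, and put $Y=U+Z$. Define
$$P(\theta)=\mathbb P(|Y|<\theta),\qquad B(\theta)=\mathbb E\min(Y^2,\theta^2),\qquad q(\theta)=B(\theta)/\theta^2 .$$
The function $P$ increases strictly, and $q$ decreases strictly from $1$ to $\mathbb P(U=\infty)$. We may therefore set
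$$\theta_0=P^{-1}(1-\delta),\qquad \theta_N=\max\{\theta_0,\ q^{-1}(q_*)\}.$$

To each estimator we attach a pair $(\gamma,\theta)$ and the scalar risk
$$r=\mathbb E\big(Z-\gamma\,\mathrm{clip}_\theta Y\big)^2=1-2\gamma P(\theta)+\gamma^2B(\theta).\tag{9}$$

| Estimator | $\theta$ | $\gamma$ | Risk |
|---|---|---|---|
| $\ell_1$ norm, $\lambda\ge0$ | $\max\{\lambda,\theta_0\}$ | $1$ | $r_\lambda$ |
| $N$, $\lambda=0$ | $\theta_N$ | $(1-\delta)/P(\theta_N)$ | $r_N$ |

In particular, $r_0$ belongs to BP. All these quantities are continuous under weak convergence of the law of $U$.

**Lemma 2.2.** *Take one of these estimators, with risk $r$. Suppose that the empirical law of $|x_{0,i}|/t_n$ converges weakly on $[0,\infty]$ to the law of $U$.*

*(a) If $\sigma^2/t_n^2\to1-r/\delta$, and either $r<\delta$ or $\mathbb P(0<U<\infty)>0$, then $\sigma^2+\|\hat x-x_0\|^2/m=t_n^2(1+o_P(1))$.*

*(b) If $\sigma=0$ and $r<\delta$, then $\|\hat x-x_0\|^2\le9mt_n^2$ w.h.p.*

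*Proof.* By sign symmetry, assume $x_0\ge0$. Put $u=x_0/t_n$ and $\psi=\gamma\,\mathrm{clip}_\theta(u+h)$. We first choose $\mu$ in Lemma 2.1 so that $\psi':=h-p$ satisfies $\|\psi'-\psi\|^2=o_P(n)$.

For the $\ell_1$ norm, $\mu=\theta$ gives $\psi'=\psi$.

The dual ball of $N$ is $\{s:\|s\|_\infty\le\lambda_*,\ \|s\|^2\le n-m\}$. With $\mu=\gamma\theta/\lambda_*$, the vector $\psi'$ is the projection of $u+h$ onto
$$\{s:\ \|s\|_\infty\le\gamma\theta,\ \|s\|^2\le\mu^2(n-m)\}.$$
Hence $\psi'=\mathrm{clip}_{\gamma\theta}(\gamma'(u+h))$ for some $\gamma'\in(0,1]$, and the Euclidean constraint is tight if $\gamma'<1$. On the other hand,
$$\|\psi\|^2/n\to\gamma^2\theta^2q(\theta)\le\gamma^2\theta^2q_*=\lim\mu^2(n-m)/n,$$
with equality if $\gamma<1$. The vectors $\psi$ and $\psi'$ have equal signs, and one dominates the other coordinatewise in magnitude. Whether $\gamma'<\gamma$ or $\gamma'>\gamma$, we get
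$$\|\psi-\psi'\|^2\le\big|\|\psi\|^2-\|\psi'\|^2\big|=o_P(n).$$

The law of large numbers now gives $\|p\|^2/m\to r/\delta$ and $V=(1-\gamma P(\theta))/\delta\le1$. By construction, $V=1$ or $\mu=\lambda$.

It remains to check the condition on $\Delta$ when $r=\delta$. Both norms are invariant under sign changes, so
$$m\Delta(ap)=\mu f(u+ap)-\psi'^T(u+ap)\ge2\sum_i\big(\psi_i'(u_i+ap_i)\big)_- .$$
Keep only the terms with $u_i\le M$, where $M$ is a large continuity point of the law of $U$. Divided by $n$, their sum tends to the expectation, over $\{U\le M\}$, of the corresponding scalar expression. On $\{|Y|<\theta\}$ that expression is
$$\Big(\gamma Y\big[(1-a)U+a(1-\gamma)Y\big]\Big)_- .$$
It is positive when $U>0$ and $Y$ is small with the sign of $a-1$. This event has positive probability, so Lemma 2.1 applies. ∎

### 2.5 Comparing the Scalar Risks

The next lemma is the core of the domination result. Parts (a) and (b) assume no sparsity.

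**Lemma 2.3.**

*(a) The map $\lambda\mapsto r_\lambda$ is constant on $[0,\theta_0]$. If $\theta_0<\lambda_*$, it decreases strictly on $[\theta_0,\lambda_*]$.*

*(b) If $r_0\le\delta$, then $r_N\le r_0$. The inequality is strict if also $q(\theta_0)>q_*$.*

*(c) If $\mathbb P(U\ne0)<\varepsilon_*$, then $\theta_0<\lambda_*$, $r_0<\delta$ and $q(\theta_0)>q_*$.*

*Proof.* The ratio $P'(\theta)/P_0'(\theta)=\mathbb E[e^{-U^2/2}\cosh(U\theta);\,U<\infty]$ is nondecreasing in $\theta$. This has two consequences. The first is
$$\theta P'(\theta)/P(\theta)\ge\omega(\theta).\tag{10}$$
The second uses that $P'(u)e^{u^2/2}$ is nondecreasing:
$$\theta P'(\theta)\ge\int_0^\theta e^{-(\theta^2-u^2)/2}P'(u)\,du\ge P(\theta)-\frac{\theta^2(1-q(\theta))}2 .\tag{11}$$
We also have $B'=2\theta(1-P)$.

(a) For $\gamma=1$, the derivative of (9) is $2\theta(1-P)-2P'$. If $\theta_0\le\theta<\lambda_*$, then $P\ge1-\delta$, and
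$$\frac{\theta P'}P>\omega(\lambda_*)=\frac{\delta\lambda_*^2}{1-\delta}\ge\frac{\theta^2(1-P)}P .$$
So the derivative is negative.

(b) We may assume $q(\theta_0)>q_*$, since otherwise $r_N=r_0$. Let $H=B/P^2$. By (9), $r_0$ and $r_N$ are the values of $2\delta-1+(1-\delta)^2H$ at $\theta_0$ and $\theta_N$. The hypothesis says that $H(\theta_0)\le1/(1-\delta)$.

It suffices to show that $H'(\theta)<0$ at each $\theta\in[\theta_0,\theta_N)$ where $H(\theta)\le1/(1-\delta)$. Then $H$ cannot leave this range, and it decreases strictly on the whole interval. At such a $\theta$ we have $P\ge1-\delta$ and $q>q_*$, and $H'<0$ is equivalent to
$$\frac{\theta P'}P>\frac{1-P}q .\tag{12}$$

If $\theta\le\lambda_*$, then (10) and (5) give $\theta P'/P\ge\delta/q_*>(1-P)/q$.

Now let $\theta=a\lambda_*$ with $a>1$. The bound on $H$ gives $P^2\ge(1-\delta)\theta^2q_*$, that is, $P\ge(1-\delta)a$. By (5),
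$$\frac{1-P}q<\frac{1-(1-\delta)a}{q_*}=\omega(\lambda_*)-\lambda_*^2(a-1).\tag{13}$$
If $a\le2$, then (10) and $\kappa(\theta)\le\kappa(\lambda_*)\le1/3$ give
$$\frac{\theta P'}P\ge\omega(\theta)\ge\omega(\lambda_*)-\frac{\lambda_*^2(a^2-1)}3\ge\omega(\lambda_*)-\lambda_*^2(a-1).$$
If $a>2$, then (11), $1-q<1-\delta$ and $P\ge(1-\delta)a$ give
$$\frac{\theta P'}P\ge1-\frac{a\lambda_*^2}2\ge\omega(\lambda_*)-\lambda_*^2(a-1).$$
In both cases (13) yields (12).

(c) Let $\varepsilon=\mathbb P(U\ne0)$. Then $P(\lambda_*)\ge(1-\varepsilon)P_0(\lambda_*)>1-\delta$, so $\theta_0<\lambda_*$. Next,
$$B(\theta_0)<B(\lambda_*)\le\lambda_*^2\big[1-(1-\varepsilon)P_0(\lambda_*)(1-\kappa(\lambda_*))\big]<\lambda_*^2q_*=1-\delta,$$
so $r_0=2\delta-1+B(\theta_0)<\delta$. Finally, the monotonicity of $P'/P_0'$ gives $\mathbb E[Y^2/\theta_0^2\mid|Y|<\theta_0]\ge\kappa(\theta_0)$. Therefore $q(\theta_0)\ge\delta+(1-\delta)\kappa(\theta_0)>q_*$. ∎

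### 2.6 From Exact Recovery to the Subdifferential

**Definition 2.1.** A *symmetric regularizer* is a convex $f:\mathbb R^n\to\mathbb R$ that is invariant under signed permutations and minimized only at $0$.

A sequence of programs (1) *keeps the recovery region* if, for each $\varepsilon<\varepsilon_*$,
$$\inf_{\|x_0\|_0\le\varepsilon n}\ \mathbb P\big(x_0\text{ is a minimizer of (1) when }z=0\big)\to1 .$$

The infimum is over all amplitudes. BP has this property, since its success depends only on the support and the signs. We now show that the property forces $f$ to resemble the $\ell_1$ norm near sparser signals too.

**Lemma 2.4.** *Let $f$ be a symmetric regularizer and $\lambda\ge0$, both depending on $n$, such that (1) keeps the recovery region. Let $x_0$ have support $S$, with $|S|/n\to\varepsilon\in(0,\varepsilon_*)$. Suppose that the restriction of $f$ to $\mathbb R^S$ is differentiable at $x_0$, with gradient $e$, and put $b=\min_{i\in S}|e_i|$.*

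*Then $\partial f(x_0)=\{e\}\times K'$ with $K'\subseteq[-b,b]^{S^c}$. Moreover, there is a positive $\mu_1\ge\lambda$ such that*
$$\sum_{i\in S}(\mu_1|e_i|-\lambda_*)^2=o(n),\qquad \mathbb E\,\mathrm{dist}^2\big(\mathrm{clip}_{\lambda_*}h_{S^c},\ \mu_1K'\big)=o(n).\tag{14}$$

*Proof.* Every $s\in\partial f(x_0)$ restricts to $e$ on $S$. For any signed permutation $R$, we have $s^T(Rx_0-x_0)\le0$. Exchanging $i\in S$ with $j\notin S$ gives $|s_j|\le|s_i|$, which proves the first claim. The set $K'$ is convex and invariant under signed permutations. It is therefore also closed under shrinking coordinates toward zero.

*Step 1: a signal at the threshold.* By a diagonal argument, there are sets $S_1\supset S$ with $|S_1|/n\to\varepsilon_*$ such that each signal supported on $S_1$ is a noiseless minimizer with probability at least $1/2$. Let $x_1$ have support exactly $S_1$, and suppose that the restriction of $f$ to $\mathbb R^{S_1}$ is differentiable at $x_1$, with gradient $e'$. Put $K_1=\partial f(x_1)$, and note that $0\notin K_1$.

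Noiseless optimality of $x_1$ means that $\sqrt mA^Tu\in K_1$ for some $u$ with $\lambda\|u\|\le1$. Apply (6), with $c=0$, to
$$\min_{\|u\|\le1/\lambda}\ \max_{\|w\|\le1}\Big(\sqrt m\,w^TA^Tu-\max_{s\in K_1}s^Tw\Big).$$
If $\lambda=0$, use balls of increasing radius. We find that, with probability at least $1/4$, there is a $\beta\ge0$ with $\lambda\beta\le1$ and $\mathrm{dist}(\beta h,K_1)\le\beta\|g\|$. Since $0\notin K_1$, we have $\beta>0$. With $\mu_1=1/\beta\ge\lambda$,
$$\|h-\mu_1s\|\le\|g\|\quad\text{for some }s\in K_1.\tag{15}$$

The following also hold w.h.p., with error terms that do not depend on $x_1$:

- $\|g\|^2=m+o(n)$ and $\|h_{S_1}\|^2=|S_1|+o(n)$;
- $|h_{S_1}^Te'|\le o(\sqrt n)\|e'\|$;
- the empirical law of $(|h_j|)_{j\notin S_1}$ is within $o(1)$ of the law of $|Z|$ in the Wasserstein distance $W_2$.

Fix one realization that satisfies these conditions and (15).

*Step 2: there is no slack.* Put $\theta=\mu_1\min_{i\in S_1}|e'_i|$. By (15), $\|\mu_1s\|=O(\sqrt n)$, so $\theta=O(1)$. The entries of $\mu_1s$ have magnitude at least $\theta$ on $S_1$ and at most $\theta$ elsewhere. Expanding (15) gives
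$$m+o(n)\ \ge\ n\,d(\varepsilon_*,\theta)+\sum_{i\in S_1}(\mu_1|s_i|-\theta)^2+\sum_{j\notin S_1}(\mu_1s_j-\mathrm{clip}_\theta h_j)^2 .$$
The function $d(\varepsilon_*,\cdot)$ is strongly convex with minimum $\delta$ at $\lambda_*$. Hence $\theta\to\lambda_*$, and both sums are $o(n)$. Uniformly in $x_1$, we obtain:

- (i) $\sum_{i\in S_1}(\mu_1|s_i|-\lambda_*)^2=o(n)$;
- (ii) the empirical law of $(\mu_1|s_j|)_{j\notin S_1}$ is within $o(1)$ in $W_2$ of the law of $\min(|Z|,\lambda_*)$.

*Step 3: back to $x_0$.* For fixed $n$, let $x_1\to x_0$ through such points, which are dense in $\mathbb R^{S_1}$. Along a subsequence, $s$ converges to an element of $\partial f(x_0)$. This element is nonzero and $\mu_1s$ is bounded, so $\mu_1$ converges along a further subsequence. Thus (i) and (ii) hold for some $s\in\partial f(x_0)$ and some positive $\mu_1\ge\lambda$. The first part of (14) follows from (i).

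Finally, take a fresh $h$ and modify $\mu_1s$ on $S^c$. On $S_1\setminus S$, reduce the magnitudes to $\min(\mu_1|s_j|,|h_j|)$. On $S_1^c$, arrange the magnitudes in the order of the $|h_j|$. Give each entry the sign of $h_j$. The resulting vector lies in $\mu_1K'$. By (i) and (ii), its mean squared distance from $\mathrm{clip}_{\lambda_*}h_{S^c}$ is $o(n)$. ∎

## 3. Results

### 3.1 Arbitrary Signals and SNR Values

**Theorem 3.1 (Inadmissibility).** *Fix $\sigma\ge0$. Suppose that the empirical law of the $|x_{0,i}|$ converges weakly to the law of a finite random variable $X$. Then $\|\hat x-x_0\|^2/m$ has a limit $\mathcal E_\lambda$ in probability for $f=\|\cdot\|_1$ and each $\lambda\ge0$. It also has a limit $\mathcal E_N$ for $f=N$ and $\lambda=0$. These limits satisfy:*

1. *$\mathcal E_N\le\mathcal E_0$.*
2. *$\lambda\mapsto\mathcal E_\lambda$ is nonincreasing on $[0,\lambda_*]$.*
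3. *If $\sigma>0$ and $\mathbb P(X\ne0)<\varepsilon_*$, then $\mathcal E_N<\mathcal E_0$, and $\mathcal E_{\lambda_*}<\mathcal E_\lambda$ for all $\lambda\in[0,\lambda_*)$.*

*In contrast, for each $\lambda>\lambda_*$ there is an $X$ for which $\mathcal E_\lambda>0=\mathcal E_0$ at $\sigma=0$.*

*Proof.* For any of the estimators, let $r(t)$ be its scalar risk at $U=X/t$, and put
$$\Gamma(t)=1-r(t)/\delta-\sigma^2/t^2 .$$
This function is continuous. It is positive for large $t$, because at $U=0$ we have $r_\lambda=d(0,\max\{\lambda,\theta_0\})\le r_0$ and, by Lemma 2.3, $r_N\le r_0<\delta$.

Suppose that $\Gamma(\tau)=0$. Then $\sigma>0$ or $\mathbb P(X>0)>0$, since otherwise $\Gamma$ is a positive constant. By Lemma 2.2(a), the error tends to $\tau^2-\sigma^2$. In particular, $\Gamma$ has at most one zero.

If $\Gamma>0$ on a right neighborhood of $0$, then $\sigma=0$, and Lemma 2.2(b) shows that the error tends to $0$. In that case $\Gamma$ has no zero, and we set $\tau=0$. In all cases the limit is $\tau^2-\sigma^2$, and
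$$\operatorname{sign}\Gamma(t)=\operatorname{sign}(t-\tau)\qquad(t>0).\tag{16}$$

We index $\Gamma$ and $\tau$ in the same way as $r$. For positive $t\ge\tau_0$, (16) gives $r_0(t)\le\delta$. Lemma 2.3(b) then gives $\Gamma_N(t)\ge\Gamma_0(t)\ge0$, so $\tau_N\le t$. This proves part 1. Part 2 follows from Lemma 2.3(a) and (16). In part 3, the roots are positive, and Lemma 2.3(c) makes both comparisons strict.

Finally, let $\lambda>\lambda_*$. Choose $\varepsilon<\varepsilon_*$ with $d(\varepsilon,\lambda)>\delta$, and let $X$ be Bernoulli$(\varepsilon)$. At $\sigma=0$, Lemma 2.3(c) gives $\Gamma_0>0$ everywhere, so $\mathcal E_0=0$. But $r_\lambda(t)\to d(\varepsilon,\lambda)>\delta$ as $t\to0$, so $\tau_\lambda>0$. ∎

The improvement can be strict without noise. If $x_0$ has i.i.d. centered Gaussian entries, then $|Y|$ is a multiple of $|Z|$ in law. So $q(\theta_0)$ has the same value as at $U=0$, which exceeds $q_*$. Also $r_0(t)\to\infty$ as $t\to0$, so $\tau_0>0$. Hence $\mathcal E_N<\mathcal E_0$ at $\sigma=0$.

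**Theorem 3.2 (Exact recovery).** *Let $z=0$ and $\limsup\|x_0\|_0/n<\varepsilon_*$. Take $f=N$ with $\lambda=0$, or $f=\|\cdot\|_1$ with a fixed $\lambda\in[0,\lambda_*]$. Then $x_0$ is w.h.p. the unique minimizer of (1). In particular, these programs keep the recovery region.*

*Proof.* Pass to a subsequence along which $\|x_0\|_0/n$ converges. Let $\rho_n$ be the largest distance from $x_0$ to a minimizer. Choose $t_n>0$ so small that all nonzero $|x_{0,i}|/t_n$ exceed $n$ and
$$\mathbb P(0<\rho_n\le3t_n\sqrt m)\le1/n .$$
The limiting $U$ takes only the values $0$ and $\infty$, and $r<\delta$ by Lemma 2.3. Lemma 2.2(b) gives $\rho_n\le3t_n\sqrt m$ w.h.p., so $\rho_n=0$ w.h.p. ∎

### 3.2 Asymptotic NSE

As in [1], we now let $\sigma\to0$ first, with $A$, $v$ and $x_0$ fixed.

**Theorem 3.3 (The limit of improvement).** *Let $f_n$ be symmetric regularizers and $\lambda_n\ge0$, not depending on $\sigma$, such that (1) keeps the recovery region. Let $S$ be a support of size $k$, with $k/n\to\varepsilon\in(0,\varepsilon_*)$. For each $n$, let $x_0\in\mathbb R^S$ lie outside a Lebesgue-null set determined by $f_n$ and $S$. Then, for every $\eta>0$,*
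$$\mathbb P\Big(\liminf_{\sigma\to0}\mathrm{NSE}\ \ge\ \frac{d(\varepsilon,\lambda_*)}{\delta-d(\varepsilon,\lambda_*)}-\eta\Big)\to1 .\tag{17}$$
*This covers the Gaussian amplitudes of [1]. The $\ell_2$-LASSO with $\lambda=\lambda_*$ satisfies the hypotheses and attains the bound for every such $\varepsilon$.*

*Proof.* A convex function on $\mathbb R^S$ is differentiable almost everywhere, so Lemma 2.4 applies outside a null set. Put $K=\partial f(x_0)$.

As $\sigma\to0$, the quotient $(f(x_0+\sigma w)-f(x_0))/\sigma$ converges locally uniformly to $\max_{s\in K}s^Tw$. Consider the *linearized program*, which is (1) with $\sigma=1$ and regularizer $\max_{s\in K}s^T(x-x_0)$. Whenever its set of minimizers is nonempty and bounded, convexity implies that the rescaled errors $(\hat x-x_0)/\sigma$ approach its set of errors. It therefore suffices to apply Lemma 2.1(a) to this program.

For the linearized program, the vector in Lemma 2.1 is $p_\mu=h-\Pi_{\mu K}h$, whatever the value of $t$. Put
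$$D(\mu)=\mathbb E\|p_\mu\|^2,\qquad W(\mu)=\mathbb E\,h^Tp_\mu .$$

*The values at $\mu_1$.* By (14), we have $\mu_1b\le\lambda_*+o(1)$ and $\mu_1\max_{s\in K}\|s\|=O(\sqrt n)$. The set $\mu_1K'$ lies in a cube $\mathcal C$ of half-width $\lambda_*+o(1)$. The projection inequality and (14) give
$$\mathbb E\|\Pi_{\mu_1K'}h_{S^c}-\Pi_{\mathcal C}h_{S^c}\|^2\le\mathbb E\big[\mathrm{dist}^2(h_{S^c},\mu_1K')-\mathrm{dist}^2(h_{S^c},\mathcal C)\big]=o(n).$$
Consequently,
$$\frac{D(\mu_1)}n\to d(\varepsilon,\lambda_*)<\delta,\qquad \frac{W(\mu_1)}n\to1-(1-\varepsilon)P_0(\lambda_*)<\delta .\tag{18}$$

*The effective penalty.* The function $W$ is continuous, and $W(0)=n>m$. By (18), there is a positive $\mu\in[\lambda,\mu_1]$ such that $W(\mu)\le m$, and either $\mu=\lambda$ or $W(\mu)=m$.

We check that $D(\mu)/m$ stays away from one. Let $\nu=\mu/\mu_1\le1$. Since
$$n-m\le\mathbb E\,h^T\Pi_{\mu K}h\le\nu\cdot O(n),$$
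the ratio $\nu$ is bounded away from zero. The point $\nu(h-p_{\mu_1})$ lies in $\mu K$, so
$$p_\mu^T(h-p_\mu)\ge\nu\,p_\mu^T(h-p_{\mu_1}).$$
Taking expectations gives $D(\mu)\le(1-\nu)m+\nu\,(D(\mu)+D(\mu_1))/2$. Hence, for a constant $c>0$,
$$m-D(\mu)\ge\frac{\nu}{2-\nu}\big(m-D(\mu_1)\big)\ge cn .$$

By the Gaussian Poincaré inequality, $\|p_\mu\|^2$ and $h^Tp_\mu$ have variance $O(n)$. Apply Lemma 2.1(a) along convergent subsequences, with $\varsigma^2=1-\lim D(\mu)/m$ and $t=1/\varsigma$. The NSE of the linearized program is then
$$\frac{D(\mu)}{m-D(\mu)}+o_P(1).$$

*The bound.* We have $|e_i|\ge b$ on $S$ and $K'\subseteq[-b,b]^{S^c}$. Therefore
$$D(\mu)\ge k(1+\mu^2b^2)+(n-k)\,\mathbb E(|Z|-\mu b)_+^2=n\,d(k/n,\mu b).$$
Since $\mu b\le\mu_1b\le\lambda_*+o(1)$, and $d(\varepsilon,\cdot)$ decreases on $[0,\lambda_*]$, we get $D(\mu)\ge n\,d(\varepsilon,\lambda_*)-o(n)$. This proves (17).

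For $f=\|\cdot\|_1$ and $\lambda=\lambda_*$, Theorem 3.2 verifies the hypothesis. In this case we may take $\mu=\mu_1=\lambda_*$, and then $D(\mu)=n\,d(k/n,\lambda_*)$. So the bound is attained, in agreement with (2). ∎

## 4. Numerical Values and Conclusion

Take the proportions used in the experiment of [1], namely $\delta=0.3$ and $\varepsilon=0.04$. Then $\lambda_{\rm crit}\approx1.10$, $\lambda_*\approx1.19$ and $\varepsilon_*\approx0.087$. The table evaluates the low-noise formula $r/(\delta-r)$ with $U\in\{0,\infty\}$. Its entries are not simulations.

| Estimator | Low-noise NSE | Never worse than BP |
|---|---|---|
| BP, or $\lambda\le\lambda_{\rm crit}$ | 2.12 | yes |
| Minimum-$N$ interpolation | 2.09 | yes |
| $\ell_2$-LASSO at $\lambda_*$, which attains (17) | 1.73 | yes |
| $\ell_2$-LASSO tuned to $\varepsilon$, $\lambda\approx1.48$ | 1.38 | no |

The possible gain depends strongly on $\delta$. As $\delta\to1$ with $\varepsilon$ fixed, we have $\lambda_*\sim\sqrt{1-\delta}$. The NSE of BP grows like $(1-\delta)^{-1}$, while (17) grows only like $(1-\delta)^{-1/2}$.

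As $\delta\to0$, the bound (17) is at least
$$d(0,\lambda_*)/\delta\ \sim\ 2/\lambda_*^2\ \sim\ 1/\log(1/\delta).$$
So the slow logarithmic rate of BP [15] is a lower bound for every symmetric regularizer that keeps its full recovery region.

For such regularizers, then, $\lambda_{\rm crit}$ in (2) can be replaced by $\lambda_*$, and the resulting error cannot be lowered. Two questions remain open. We have not determined the best error among interpolators alone, which lies between (17) and the value for $N$. We also do not know whether (17) holds without symmetry.
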